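\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Linear Regret for Online Ranking\\ with NDCG Calibrated Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an online ranker that is judged against a full relevance vector but is shown only the relevance of the document it placed first. Chaudhuri and Tewari (2016) showed that such a ranker suffers linear regret for every surrogate loss calibrated with respect to NDCG. We give a short proof of this theorem from the definition of calibration. The adversary secretly picks a document and, in each round, tosses a coin to make it either the only relevant document or the only irrelevant one. The feedback is then a fair coin, yet NDCG is maximized only by ranking the secret document first. The proof needs no characterization of calibrated surrogates and no numerical calculation, and it covers all list lengths $m\ge3$ at once. We also extend the construction to determine every $k$ for which the theorem holds under top-$k$ feedback.
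\end{abstract}

\section{Introduction}

A ranking system orders the documents retrieved for a query, and its output is judged by a measure such as NDCG. These measures are hard to optimize, so learning algorithms minimize surrogate losses. A surrogate is called \emph{calibrated} if nearly minimizing its expectation forces an optimal ranking.

Relevance judgments are costly, which has motivated online models where only the top of the list is judged. For a fixed set of items and top-1 feedback, \citet{ct15} proved that regret measured in NDCG itself is linear, using the classification of finite partial monitoring games \citep{bartok}. \citet{zt} later found the minimax rates of several unnormalized measures under top-$k$ feedback. With surrogates, the learner has a continuum of actions and the finite classification does not apply. In that setting, \citet{ct16} obtained $O(T^{2/3})$ regret over $T$ rounds for three uncalibrated convex surrogates by online gradient descent. Our subject is their impossibility theorem (Theorem 5.2 there, and Theorem 21 in the arXiv version of \citealp{ct17}): \emph{with top-1 feedback, every NDCG calibrated surrogate has minimax regret $\Omega(T)$.}

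Their proof, the only one we know, follows the method of \citet{ps}: exhibit two distributions that give the same feedback but call for different actions. It uses two numerically specified distributions for lists of three documents. The minimizers of the expected surrogate are separated by a characterization theorem of \citet{rty}, who identified the role of normalization in NDCG calibration. The learner is then confined to these two minimizers, and its plays of each are counted.

This paper has two contributions. The main one is a simpler proof of the impossibility theorem. We keep the two-distribution method, but choose a symmetric pair with two atoms each, for which one formula identifies the optimal rankings. The definition of calibration then bounds the loss of all score vectors at once. This removes the numerical work, the characterization theorem and the restriction on the learner.

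The second contribution concerns top-$k$ feedback with $k\ge2$, which \citet{ct16} left open. Our pair of distributions extends to a parity construction, which gives linear regret for every $k$ smaller than the list length $m$. The only exception is binary relevance with $k=m-1$, where the statement is false. The supplementary section serves only this extension.

\section{Preliminaries}

A query comes with $m$ documents, represented by the rows of a matrix $X\in\reals^{m\times d}$, and a relevance vector $R\in\{0,\dots,n\}^m$, where $n\ge1$. A ranking $\pi$ places document $\pi(r)$ at rank $r$. A score vector $s\in\reals^m$ induces the ranking $\pi_s$ by decreasing score, with a fixed rule for ties. We write $e_j$ for the $j$th standard basis vector and $\one$ for the all-ones vector.

With $G(x)=2^x-1$ and $D(r)=1/\log_2(r+1)$, define
\[
\mathrm{NDCG}(\pi,R)=\frac1{Z(R)}\sum_{r=1}^m G(R_{\pi(r)})D(r),
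\]
where $Z(R)$ is the maximum of the sum over all rankings, and $0/0=0$. Put $H_\ell=D(1)+\dots+D(\ell)$, with $H_0=0$. A binary vector with $\ell$ ones has $Z(R)=H_\ell$. Note that $H_1=1<H_2<\cdots$. A ranking is \emph{optimal} for a distribution $p$ on relevance vectors if it maximizes $\E_{R\sim p}\,\mathrm{NDCG}(\pi,R)$.

A surrogate is a measurable real function $\phi(s,R)$ that is bounded below. After adding a constant, we may take $\phi\ge0$. \emph{Neither convexity nor continuity is assumed.} Let
\[
L_p(s)=\E_{R\sim p}\,\phi(s,R),\qquad L_p^*=\inf_s L_p(s).
\]
The surrogate is \emph{NDCG calibrated} if for every $p$ there is an $\epsilon_p>0$ such that
\begin{equation}\label{eq:cal}
L_p(s)-L_p^*\ge\epsilon_p\qquad\text{whenever $\pi_s$ is not optimal for $p$.}
\end{equation}
This is the standard definition \citep[see][]{ra}, with sorting as the prediction map. As there are finitely many rankings, it says exactly that expected NDCG tends to its maximum along every sequence of scores on which $L_p$ tends to $L_p^*$.

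\section{Problem Setting}

\textbf{The game:} We use the model of \citet{ct16}. An oblivious adversary fixes $(X_t,R_t)$ for $t=1,\dots,T$, with the rows of $X_t$ bounded in norm. In round $t$ the learner sees $X_t$ and picks any $s_t\in\reals^m$, possibly at random. It is charged $\phi(s_t,R_t)$, but observes only the entries of $R_t$ for the first $k$ documents of $\pi_{s_t}$. Its expected regret against linear scoring functions of norm at most $U$ is
\[
\E\sum_{t=1}^T\phi(s_t,R_t)-\inf_{\|w\|_2\le U}\sum_{t=1}^T\phi(X_tw,R_t).
\]
As in their lower bound, we take every $X_t$ to be the identity matrix and $U$ to be a sufficiently large constant depending on $\phi$.

\section{Impossibility of Sublinear Regret with Top-1 Feedback}

\begin{theorem}\label{thm:main}
Let $m\ge3$ and let $\phi$ be any NDCG calibrated surrogate. There are constants $c>0$ and $U_0$, depending only on $\phi$, with the following property. In the game with top-1 feedback and $U\ge U_0$, for every learner and every $T$, some sequence of binary relevance vectors forces expected regret at least $cT$.
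\end{theorem}

\begin{proof}
For $j=1,2$, let $p_j$ be uniform on the two vectors $e_j$ and $\one-e_j$, and write $L_j=L_{p_j}$. The adversary draws $J$ uniformly from $\{1,2\}$ and then draws $R_1,\dots,R_T$ independently from $p_J$.

\textbf{No score vector suits both distributions:} Under $p_j$, a ranking that puts document $j$ at rank $r$ has expected NDCG
\[
\frac12\left(D(r)+\frac{H_m-D(r)}{H_{m-1}}\right).
\]
Since $H_{m-1}>1$, this is strictly increasing in $D(r)$, so it is largest only at $r=1$. Thus no ranking is optimal for both $p_1$ and $p_2$. By \eqref{eq:cal}, with $\epsilon=\min(\epsilon_{p_1},\epsilon_{p_2})$,
\begin{equation}\label{eq:gap}
\big(L_1(s)-L_1^*\big)+\big(L_2(s)-L_2^*\big)\ge\epsilon\qquad\text{for all }s\in\reals^m.
\end{equation}

\textbf{The learner never learns $J$:} Under either $p_j$, each coordinate is a fair coin. So, given $J$, the earlier rounds and $s_t$, the feedback in round $t$ has a law that does not depend on $J$. By induction on $t$, the learner's whole history, including $s_t$, is independent of $J$. Hence \eqref{eq:gap} gives $\E[L_J(s_t)-L_J^*]\ge\epsilon/2$.

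\textbf{Regret:} Choose $u_j$ with $L_j(u_j)\le L_j^*+\epsilon/4$, and let $U_0=\max_j\|u_j\|_2$, so that $u_J$ is an allowed comparator. Given $J$ and $s_t$, the vector $R_t$ has law $p_J$. Therefore
\[
\E\big[\phi(s_t,R_t)-\phi(u_J,R_t)\big]=\E\big[L_J(s_t)-L_J(u_J)\big]\ge\frac\epsilon2-\frac\epsilon4 .
\]
Summing over $t$, the expected regret averaged over the adversary's draws is at least $\epsilon T/4$. Some sequence $R_1,\dots,R_T$ attains at least this average.
\end{proof}

\textbf{Calibration stated through minimizers:} \citet{ct16} describe calibration by the condition of \citet{rty}: each $L_p$ has a unique minimizer, which is an order preserving image of $\E_p[G(R)/Z(R)]$ and hence induces an optimal ranking. The theorem also holds if this is taken as the definition, and no equivalence between the definitions is needed. Indeed, we used calibration only to obtain \eqref{eq:gap} for some $\epsilon>0$. The left side of \eqref{eq:gap} is $2L_{(p_1+p_2)/2}(s)$ minus a constant, so it attains its minimum. That minimum is positive, since a zero would minimize both $L_1$ and $L_2$ and so induce a ranking optimal for both distributions. We may then take $u_j$ to be the minimizer of $L_j$. Their radius $U$, the largest norm of a minimizer of any $L_p$, is therefore covered.

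\textbf{Illustrative example:} Take the calibrated squared loss $\|s-G(R)/Z(R)\|_2^2$. Then $L_j(s)-L_j^*=\|s-u_j\|_2^2$, where $u_j=\frac12\big(e_j+(\one-e_j)/H_{m-1}\big)$. So \eqref{eq:gap} holds with $\epsilon=\frac12\|u_1-u_2\|_2^2$. The comparators are exact minimizers, and the regret is at least
\[
\frac{\epsilon T}{2}=\frac T8\left(1-\frac1{H_{m-1}}\right)^2 .
\]

\textbf{Discussion:} In the example, the midpoint of $u_1$ and $u_2$ has half the average excess loss of either endpoint. Confining the learner to the two minimizers, as the earlier proof does, is thus a real restriction, and \eqref{eq:gap} makes it unnecessary. The example also shows that some lower bound on $U$ is needed. Adding $M\one$ to the target $G(R)/Z(R)$ preserves calibration, and when $M$ is large relative to $U$, the constant play $M\one$ beats every comparator.

\section{Extension to Top-$k$ Feedback}

\begin{theorem}\label{thm:k}
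Consider the game with top-$k$ feedback, where $1\le k<m$.
\begin{enumerate}
\item[(a)] If $k\le m-2$ or $n\ge2$, then for every NDCG calibrated surrogate and all sufficiently large $U$, the minimax regret is $\Omega(T)$.
\item[(b)] If $k=m-1$ and $n=1$, then some convex NDCG calibrated surrogate admits regret $O(T^{2/3})$ for every fixed $U$.
\end{enumerate}
\end{theorem}

This also settles top-1 feedback with $m=2$: the impossibility theorem holds for multi-graded relevance and fails for binary relevance.

The idea for (a) is visible at $m=3$. There $p_1$ is uniform on $\{100,011\}$ and $p_2$ on $\{010,101\}$, so the third bit decides which of the first two documents is relevant. For longer lists we let the parity of the last $m-2$ bits decide. The full proof is in the supplementary section.

\begin{thebibliography}{9}
\bibitem[Bart\'ok et al.(2014)]{bartok}
G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

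\bibitem[Chaudhuri and Tewari(2015)]{ct15}
S.~Chaudhuri and A.~Tewari. Online ranking with top-1 feedback. \emph{AISTATS}, 2015. arXiv:1410.1103.

\bibitem[Chaudhuri and Tewari(2016)]{ct16}
S.~Chaudhuri and A.~Tewari. Online learning to rank with feedback at the top. \emph{AISTATS}, 2016. arXiv:1603.01855.

\bibitem[Chaudhuri and Tewari(2017)]{ct17}
S.~Chaudhuri and A.~Tewari. Online learning to rank with top-$k$ feedback. \emph{JMLR}, 18, 2017. arXiv:1608.06408.

\bibitem[Piccolboni and Schindelhauer(2001)]{ps}
A.~Piccolboni and C.~Schindelhauer. Discrete prediction games with arbitrary feedback and loss. \emph{COLT}, 2001.

\bibitem[Ramaswamy and Agarwal(2016)]{ra}
H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17, 2016. arXiv:1408.2764.

\bibitem[Ravikumar et al.(2011)]{rty}
P.~Ravikumar, A.~Tewari and E.~Yang. On NDCG consistency of listwise ranking methods. \emph{AISTATS}, PMLR 15:618--626, 2011.

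\bibitem[Zhang and Tewari(2023)]{zt}
M.~Zhang and A.~Tewari. On the minimax regret in online ranking with top-$k$ feedback. arXiv:2309.02425, 2023.

\bibitem[Zinkevich(2003)]{zink}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\section{Supplementary}

We prove Theorem~\ref{thm:k} using two lemmas, both based on known arguments.

For a sequence $b_0,b_1,\dots$, finite or infinite, put $(\Delta b)_\ell=b_\ell-b_{\ell+1}$. Call $b$ \emph{completely monotone} (CM) if $(\Delta^rb)_\ell>0$ for all $r,\ell\ge0$ for which it is defined. Sums and products of CM sequences are CM, the latter by the Leibniz rule
\[
\Delta^r(bc)_\ell=\sum_{i=0}^r\binom ri(\Delta^ib)_\ell\,(\Delta^{r-i}c)_{\ell+i}.
\]
The first lemma is a discrete form of the classical fact that the reciprocal of a positive Bernstein function is completely monotone.

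\begin{lemma}\label{lem:cm}
If $a_0>0$ and the increments $(a_{\ell+1}-a_\ell)_{\ell\ge0}$ are CM, then $(1/a_\ell)$ is CM. In particular, $D(\ell+1)$ and $1/H_{\ell+1}$ are CM in $\ell\ge0$.
\end{lemma}

\begin{proof}
The sequence $b=1/a$ is positive, and $(\Delta b)_\ell=(a_{\ell+1}-a_\ell)\,b_\ell\,b_{\ell+1}$. If its differences are positive up to order $r$, the Leibniz rule makes those of order $r+1$ positive. This proves the first claim by induction.

The increments of $\log_2(\ell+2)$ equal $\frac1{\ln2}\int_2^3\frac{dx}{\ell+x}$. They are CM because $\Delta^r\frac1{\ell+x}=r!\big/\prod_{i=0}^r(\ell+x+i)$. So $D(\ell+1)$ is CM. The increments of $H_{\ell+1}$ are $D(\ell+2)$, so $1/H_{\ell+1}$ is CM too.
\end{proof}

The second lemma is the upper bound of \citet{ct16}, with their algorithm and the gradient descent analysis of \citet{zink}. It covers their squared and KL losses ($k=1$) and their hinge loss ($k=2$). We include the proof for completeness.

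\begin{lemma}\label{lem:ub}
Let $\phi$ be convex in $s$, with a subgradient of the form $g(s)+\sum_{|S|=k}h_S(s,R)$. Suppose that $h_S$ depends on $R$ only through the coordinates in $S$, and that $g$ and all $h_S$ are bounded on bounded sets. Then regret $O(T^{2/3})$ is achievable with top-$k$ feedback.
\end{lemma}

\begin{proof}
Let $\gamma=T^{-1/3}$, $\eta=T^{-2/3}$, $N=\binom mk$ and $w_1=0$. In round $t$, play $X_tw_t$ with probability $1-\gamma$, and a uniform point of $[0,1]^m$ otherwise. Given the past, the set $S_t$ of the top $k$ documents takes each value $S$ with a known probability $P_t(S)\ge\gamma/N$. Put
\[
z_t=X_t^\top\left(g(X_tw_t)+\frac{h_{S_t}(X_tw_t,R_t)}{P_t(S_t)}\right),
\]
and let $w_{t+1}$ be the projection of $w_t-\eta z_t$ onto the ball of radius $U$.

The conditional mean of $z_t$ is a subgradient of $w\mapsto\phi(X_tw,R_t)$ at $w_t$. Also $\|z_t\|_2\le B/P_t(S_t)$ for a constant $B$, so $\E\|z_t\|_2^2\le B^2N^2/\gamma$. For every $w$ in the ball,
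\[
2\eta\langle z_t,w_t-w\rangle\le\|w_t-w\|_2^2-\|w_{t+1}-w\|_2^2+\eta^2\|z_t\|_2^2 .
\]
Sum over $t$, take expectations and use convexity. If $M$ bounds $\phi$ for $s\in[0,1]^m$, exploration adds at most $\gamma TM$. The regret is thus at most $U^2/(2\eta)+\eta TB^2N^2/(2\gamma)+\gamma TM=O(T^{2/3})$.
\end{proof}

In the rest of this section, subscripts on $R$ denote coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:k}(a)]
The proof of Theorem~\ref{thm:main} applies to any $p_1,p_2$ that have no common optimal ranking and have the same marginal on every set of $k$ coordinates. We construct $p_1$, and obtain $p_2$ from it by exchanging documents 1 and 2.

Let $f(R)=(G(R_1)-G(R_2))/Z(R)$. If a ranking has document 2 at rank $r$ and document 1 at rank $r'>r$, swapping them adds $(D(r)-D(r'))\,\E f$ to the expected NDCG. So if $\E_{p_1}f>0$, every ranking optimal for $p_1$ has 1 before 2, and by symmetry every ranking optimal for $p_2$ has 2 before 1. It therefore suffices to check the marginals and this inequality. Put $q=m-2$.

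\textbf{The case $k\le m-2$:} Draw $(R_3,\dots,R_m)$ uniformly from $\{0,1\}^q$, and let $\ell$ be its number of ones. Set $(R_1,R_2)=(1,0)$ if $\ell$ is even, and $(0,1)$ if $\ell$ is odd.

Flipping any one coordinate $i\ge3$ turns $p_1$ into $p_2$, so the marginals agree on every set that omits such a coordinate. The only other set of at most $m-2$ coordinates is $\{3,\dots,m\}$, on which both marginals are uniform. With $b_\ell=1/H_{\ell+1}$, Lemma~\ref{lem:cm} gives
\[
\E_{p_1}f=2^{-q}\sum_{\ell=0}^q(-1)^\ell\binom q\ell b_\ell=2^{-q}(\Delta^qb)_0>0 .
\]

\textbf{The case $k=m-1$, $n\ge2$:} Draw $(R_3,\dots,R_m)$ uniformly from $\{1,2\}^q$, and let $\ell$ be its number of twos. Independently draw $(R_1,R_2)$ uniformly from $\{(1,0),(2,1),(0,2)\}$, and reverse this pair if $\ell$ is odd.

Switching any one coordinate $i\ge3$ between 1 and 2 turns $p_1$ into $p_2$, so the marginals agree when such a coordinate is omitted. If one of the first two coordinates is omitted, then under both distributions the other is uniform on $\{0,1,2\}$ and independent of $(R_3,\dots,R_m)$.

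A vector in $\{0,1,2\}^m$ with $\alpha$ nonzero entries, $\beta$ of which are twos, has $Z=H_\alpha+2H_\beta$. Put $a_\ell=H_{m-1}+2H_\ell$ and $\delta=D(m)$. Summing $f$ over the three pairs gives $\E_{p_1}f=\frac13\,2^{-q}(\Delta^qb)_0$, where now
\begin{align*}
b_\ell&=\frac1{a_\ell}+\frac2{a_{\ell+1}+\delta}-\frac3{a_{\ell+1}}\\
&=\frac2{a_\ell\,a_{\ell+1}}\left(\big(D(\ell+1)-\delta\big)+\frac{\delta\,\big(2D(\ell+1)+\delta\big)}{a_{\ell+1}+\delta}\right).
\end{align*}
The second line uses $a_{\ell+1}-a_\ell=2D(\ell+1)$. By Lemma~\ref{lem:cm}, the sequences $1/a_\ell$, $1/a_{\ell+1}$, $1/(a_{\ell+1}+\delta)$ and $2D(\ell+1)+\delta$ are CM. On $0\le\ell\le q$, the sequence $D(\ell+1)-\delta$ is positive and has the same differences as $D(\ell+1)$, so it is CM there. Hence $b_0,\dots,b_q$ is CM, and $\E_{p_1}f>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}(b)]
Let $y_i(R)=(R_i-R_1)/Z(R)$ and $\phi(s,R)=\|s-y(R)\|_2^2$. For a distribution $p$, put $\mu=\E_p\,y(R)$, so that $L_p(s)-L_p^*=\|s-\mu\|_2^2$. The expected NDCG of $\pi$ is $\sum_rD(r)\mu_{\pi(r)}$ plus a constant, so every ranking that sorts $\mu$ in decreasing order is optimal. If $\pi_s$ is not optimal, some pair therefore has $s_i\ge s_j$ and $\mu_i<\mu_j$, which gives $\|s-\mu\|_2^2\ge(\mu_j-\mu_i)^2/2$. There are finitely many pairs, so $\phi$ is calibrated.

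We have $y_1=0$. For $i\ge2$, let $\ell$ be the number of ones of $R$ outside coordinates 1 and $i$. Then
\[
y_i(R)=\frac{R_i}{H_{\ell+1}}-\frac{R_1}{H_{\ell+1}},
\]
since both sides vanish if $R_i=R_1$, and $Z(R)=H_{\ell+1}$ otherwise. The first term does not involve $R_1$, and the second does not involve $R_i$. So the gradient $2s-2y(R)$ has the form required by Lemma~\ref{lem:ub} with $k=m-1$.
\end{proof}

\end{document}
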